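# A Characterization of Distribution-Free Strong Learnability from Correlation Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning from correlation queries when the distribution on the domain is unknown. This is the query model behind Valiant's theory of evolvability. Weak learnability in this model is known to be characterized by margin complexity, but weak learners cannot in general be boosted. We give two characterizations of strong learnability. The first is algebraic: margin complexity has to be supplemented by a bound on the barycenter of the representing functions. The second says that a class is strongly learnable if and only if it is weakly learnable and can be learned from general statistical queries under Massart noise. It follows that a class is strongly learnable if and only if its dual class is. We also determine the worst-case price of boosting to inverse-polynomial error, which is $\exp(\tilde\Theta(\sqrt B))$ for margin complexity $B$. Finally, we exhibit strongly learnable classes that have no good approximation of small factorization norm. All results concern the number and the tolerance of queries, not running time.

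## 1 Introduction

A learner in Kearns' Statistical Query (SQ) model [17] sees the data only through approximate expectations. A *correlation query* asks for one particular expectation, the correlation between a chosen function and the target. If the distribution on the domain is known, these queries are as powerful as general ones [3]. If it is unknown, they define a weaker model with a significance of its own: Feldman [8] proved that efficient learning from correlation queries is equivalent to evolvability in the sense of Valiant [24]. A basic question of that theory is which classes can evolve under all distributions [13].

For a known distribution, weak learnability is characterized by the SQ dimension [2]. Simon [22] characterized strong learnability by the SQ dimension of subclasses that are shifted by their barycenter; see also [11, 23]. For an unknown distribution, weak learnability from correlation queries is characterized by margin complexity [8, 15]. With general queries, weak learners can be boosted [1]. With correlation queries this fails, even for conjunctions [10]. To our knowledge, no matrix parameter was known to capture strong learnability in this model.

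We provide such a parameter, the *strong margin complexity*. As in [22], it arises from the parameter for weak learning by taking barycenters into account.

We also identify the property that separates strong from weak learners. Chen, Koehler, Moitra and Yau [5] observed that a strong learner using correlation queries tolerates Massart noise. We prove a converse: for a weakly learnable class, *every* SQ learner that tolerates Massart noise can be converted into a strong learner that uses correlation queries only. As far as query complexity is concerned, distribution-free evolvability is therefore the same as a large margin together with tolerance to Massart noise.

*Related characterizations:* Feldman [10] bounded the number of correlation queries from below by a covering number of the set of all concept–distribution pairs. His later work [12] characterizes general SQ problems by fractional covering numbers. Chen and Rakhlin [4] treat general query models by means of the value of a game. These quantities are defined in terms of queries and answers, whereas ours is defined in terms of the sign matrix. Our proofs pass through a Hilbert-space variant of the covering number from [10], and our learner uses the multiplicative-weights scheme from [12]. A lower bound for correlation queries was carried over to Massart noise in [5] for the particular construction of [10]. Our converse does so for every class with a large margin.

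*Structure of the paper:* Section 2 fixes the models and the notation, and section 3 recalls what is known. Section 4 introduces the strong margin complexity and proves the main result. Section 5 contains three applications.

## 2 Definitions and Notations

*Concept Learning:* The domain $X$ is finite. A concept class $\mathcal F$ is a finite family of functions $f:X\to\{\pm1\}$, with repetitions allowed. Its *sign matrix* is $A[f,x]=f(x)$. The *dual class* $\mathcal F^\top$ is the class with sign matrix $A^\top$. We put $\ell:=\ln(2|\mathcal F||X|)$.

For $h,b\in\mathbb R^X$, let $\langle h,b\rangle:=\sum_xh(x)b(x)$. Products and absolute values of functions are taken pointwise. A *target* is a function $\sigma=f\cdot D$, where $f\in\mathcal F$ and $D$ is any probability distribution on $X$. Thus $\|\sigma\|_1=1$, and $\langle h,\sigma\rangle$ is the correlation of $h$ with $f$ under $D$. For binary $h$, it equals $1-2\Pr_D[h\ne f]$.

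*Correlation Queries:* A query is a function $h:X\to[-1,1]$. An oracle with tolerance $\tau\in(0,1]$ may return any number within $\tau$ of $\langle h,\sigma\rangle$. Such answers are called *legal*.

A *$(q,\tau,\theta)$-learner* is a possibly randomized procedure that asks at most $q$ queries and outputs a hypothesis $h:X\to[-1,1]$. For every target and every legal policy of the oracle, it must achieve $\langle h,\sigma\rangle\ge\theta$ with probability at least $2/3$. We may assume that a learner stops after $q$ queries with some hypothesis even if the answers are not legal.

*Massart Noise:* A distribution $P$ on $X\times\{\pm1\}$ has the *marginal* $D_P(x)=P(x,1)+P(x,-1)$ and the *signed part* $\sigma_P(x)=P(x,1)-P(x,-1)$. We call $P$ a *$\beta$-Massart distribution* if
$$f(x)\sigma_P(x)\ge\beta D_P(x)\qquad\text{for some } f\in\mathcal F\text{ and all }x\in X .$$
This means that each label $f(x)$ is flipped with an individual probability of at most $(1-\beta)/2$. The best possible correlation with the label is then $\|\sigma_P\|_1$, and $f$ attains it.

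A *statistical query* is a function $\Phi:X\times\{\pm1\}\to[-1,1]$. It is answered by a number within $\tau$ of $P(\Phi):=\mathbb E_P[\Phi]$. A *$(q,\tau,\beta,\varepsilon)$-Massart learner* asks at most $q$ such queries. For every $\beta$-Massart distribution $P$, it achieves $\langle h,\sigma_P\rangle\ge\|\sigma_P\|_1-\varepsilon$ with probability at least $2/3$. In other words, its error is at most $\mathrm{OPT}+\varepsilon/2$.

*Parameterized Classes:* For a parameterized class $(\mathcal F_n)_{n\ge1}$, we assume that $\ell$ is polynomially bounded in $n$. The class is

- *weakly learnable* if there are $(q,\tau,\theta)$-learners with $q,1/\tau,1/\theta$ polynomially bounded in $n$;
- *strongly learnable* if there are $(q,\tau,1-\varepsilon)$-learners with $q,1/\tau$ polynomially bounded in $n$ and $1/\varepsilon$;
- *Massart-learnable* if there are $(q,\tau,\beta,\varepsilon)$-Massart learners with $q,1/\tau$ polynomially bounded in $n$, $1/\beta$ and $1/\varepsilon$.

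The first two notions always refer to correlation queries and an unknown distribution.

*Notations and Facts from Matrix Theory:* We write $N_f$ for row $f$ of a matrix $N$, $\|N\|$ for the spectral norm, $\circ$ for the entrywise product, and $J$ for the all-ones matrix. The *factorization norm* $\gamma_2(N)$ is the least $\Gamma$ such that $N[f,x]=\langle w_f,\psi(x)\rangle$ for vectors in a Hilbert space with $\|w_f\|\le\Gamma$ and $\|\psi(x)\|\le1$. We use the following standard facts; see [19] for background.

- **(F1)** $\gamma_2$ is a norm that bounds the absolute value of every entry. It does not increase when rows or columns are multiplied by numbers from $[-1,1]$, and $\gamma_2(N\circ N')\le\gamma_2(N)\gamma_2(N')$. A matrix with entries in $[-1,1]$ and at most $k$ nonzero rows (or columns) has $\gamma_2\le\sqrt k$.
- **(F2)** For $(M\times M)$-matrices $N,S$, the average entry of $N\circ S$ has absolute value at most $\gamma_2(N)\|S\|/M$.
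- **(F3)** (Grothendieck's inequality.) If $\gamma_2(N)\le\Gamma$, then $N/(2\Gamma)$ is a convex combination of matrices $uv^\top$ with $\pm1$-vectors $u,v$.

## 3 Known Results on Correlation Queries

**Definition 1 (Margin Complexity).** A *representation* of $\mathcal F$ is a real matrix $N$ with $f(x)N[f,x]\ge1$ for all $f,x$. The *margin complexity* $\mathrm{mc}_{\mathcal F}$ is the least value of $\gamma_2(N)$ over all representations.

**Theorem 1 ([8, 15]).** *A parameterized class is weakly learnable if and only if its margin complexity is polynomially bounded.*

**Theorem 2 ([10]).** *Conjunctions are weakly, but not strongly, learnable.*

The next observation is from [5]. We include a proof for our parameters.

**Lemma 1.** *A deterministic $(q,\tau,1-\varepsilon)$-learner yields an $(O((q+1)/(\varepsilon\tau)),\ \varepsilon\tau/2,\ 0,\ 2\varepsilon)$-Massart learner.*

*Proof.* Let $s=\|\sigma_P\|_1$. If $s<\varepsilon$, every hypothesis is good enough. Otherwise $\sigma_P/s$ is a target. For each $\hat s$ from a grid of mesh $\varepsilon\tau/2$ in $[\varepsilon,1]$, run the learner. Answer its query $h$ by asking $\Phi(x,y)=yh(x)$ and dividing the result by $\hat s$.

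If $|s-\hat s|\le\varepsilon\tau/2$, these answers are legal for $\sigma_P/s$. This run then produces a hypothesis with $\langle h,\sigma_P\rangle\ge s-\varepsilon$. One further query per run selects the best of the hypotheses up to an additive $\varepsilon$. □

## 4 Strong Learnability from Correlation Queries

Suppose that an oracle answers as if the target were a function $b$ with $\|b\|_1\le\theta$. No hypothesis has a correlation above $\theta$ with $b$. A learner that aims higher must therefore be able to tell every target from $b$. We proceed as follows:

- We express this ability by embeddings into a Hilbert space and turn the embeddings into representations of $\mathcal F$.
- From such representations, we construct a deterministic learner.
- We use a representation with a large margin to transform a target that resembles $b$ into a Massart distribution that resembles a known distribution. This allows a Massart learner to supply the embeddings.

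### 4.1 Central Definitions and Main Result

For a distribution $\mu$ on $\mathcal F$, we call $\mu^\top N=\sum_f\mu(f)N_f$ the *barycenter* of the representation $N$.

**Definition 2 (Strong Margin Complexity).** For $0<\theta\le1$, let $\mathrm{mc}^*_{\mathcal F}(\theta)$ be the least $\Gamma$ with the following property. For every distribution $\mu$ on $\mathcal F$, there is a representation $N$ such that
$$\gamma_2(N)\le\Gamma\qquad\text{and}\qquad\|\mu^\top N\|_\infty\le1/\theta .$$

The order of the quantifiers matters. If a single $N$ had to serve every $\mu$, all its entries would have absolute value at most $1/\theta$. This would define the approximate norm $\gamma_2^{1/\theta}(A)$ of Linial and Shraibman [19]. Hence
$$\mathrm{mc}_{\mathcal F}\ \le\ \mathrm{mc}^*_{\mathcal F}(\theta)\ \le\ \gamma_2^{1/\theta}(A). \tag{1}$$
By (F1), the first inequality is an equality for $\theta\le1/\mathrm{mc}_{\mathcal F}$. We will see in section 5 that both gaps can be exponential.

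**Theorem 3.** *For a parameterized class $(\mathcal F_n)$, the following statements are equivalent.*

1. *The class is strongly learnable.*
2. *$\mathrm{mc}^*_{\mathcal F_n}(1-\varepsilon)$ is polynomially bounded in $n$ and $1/\varepsilon$.*
3. *The class is weakly learnable and Massart-learnable.*
4. *The dual class $(\mathcal F_n^\top)$ is strongly learnable.*

The theorem rests on the following bounds. Parts (a) and (b) preserve the accuracy up to an arbitrarily small additive term. They therefore characterize learnability at every level of correlation.

**Theorem 4.** *Let $\mathcal F$ be a concept class and $0<\theta\le 1$.*

(a) *If there is a $(q,\tau,\theta+\tau)$-learner, then $\mathrm{mc}^*_{\mathcal F}(\theta)\le12(q+1)^{3/4}\tau^{-3/2}$.*

(b) *Let $\Gamma=\mathrm{mc}^*_{\mathcal F}(\theta)$ and $0<\delta<\theta$. There is a deterministic $\big(O(\Gamma^4\delta^{-4}\ell^2),\ \delta/(24\Gamma),\ \theta-\delta\big)$-learner with binary hypotheses.*

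(c) *Let $B\ge\mathrm{mc}_{\mathcal F}$ and $\tau\le\varepsilon<1$. If there is a $\big(q,\ \tau,\ \varepsilon/(10B^2),\ \varepsilon/(28B)\big)$-Massart learner, then*
$$\mathrm{mc}^*_{\mathcal F}(1-\varepsilon)\le4\big(20B\sqrt{q+2}/\tau\big)^{3/2}.$$

### 4.2 A Detour on Shifts and Separating Embeddings

We call $b\in\mathbb R^X$ a *$\theta$-shift* if $\|b\|_1\le\theta$. Let $\mathcal R_\Gamma$ denote the set of representations with $\gamma_2(N)\le\Gamma$.

**Lemma 2.** *The following statements are equivalent.*

(i) *$\mathrm{mc}^*_{\mathcal F}(\theta)\le\Gamma$.*

(ii) *For every distribution $\mu$ and every $\theta$-shift $b$, some $N\in\mathcal R_\Gamma$ satisfies $\mu^\top Nb\le1$.*

(iii) *For every $\theta$-shift $b$, some $N\in\mathcal R_\Gamma$ satisfies $\langle N_f,b\rangle\le1$ for all $f\in\mathcal F$.*

*Proof.* If $\mathcal R_\Gamma$ is empty, all three statements fail. Otherwise it is convex and compact, and $\mu^\top Nb$ is linear in each of its arguments. For fixed $\mu$, we have $\max_b\mu^\top Nb=\theta\|\mu^\top N\|_\infty$. The minimax theorem in $(N,b)$ thus shows that (i) and (ii) are equivalent. For fixed $b$, we have $\max_\mu\mu^\top Nb=\max_f\langle N_f,b\rangle$. The minimax theorem in $(N,\mu)$ shows that (ii) and (iii) are equivalent. □

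**Lemma 3.** $\mathrm{mc}^*_{\mathcal F^\top}(\theta)\le2\,\mathrm{mc}^*_{\mathcal F}(\theta)$.

*Proof.* Let $\Gamma=\mathrm{mc}^*_{\mathcal F}(\theta)$. We verify (ii) for $\mathcal F^\top$. Let $\nu$ be a distribution on $X$, and let $a\in\mathbb R^{\mathcal F}$ satisfy $\|a\|_1\le\theta$.

Apply (iii) to the shifts $\pm\theta\nu$. This gives $N^\pm\in\mathcal R_\Gamma$ with $\pm\langle N^\pm_f,\nu\rangle\le1/\theta$ for all $f$. Let $N$ take its row $f$ from $N^+$ if $a(f)\ge0$, and from $N^-$ otherwise. Then $N\in\mathcal R_{2\Gamma}$ and $a^\top N\nu\le\|a\|_1/\theta\le1$. The matrix $N^\top$ is the required representation. □

An *embedding* is a map $\Psi$ from $X$ into the unit ball of a Hilbert space. For any vector-valued map $\Psi$ and any $v\in\mathbb R^X$, we write $\Psi[v]:=\sum_xv(x)\Psi(x)$.

**Definition 3 (Separated Classes).** Let $0<\kappa\le1$. The class $\mathcal F$ is *$(\theta,\kappa)$-separated* if, for every $\theta$-shift $b$, there is an embedding $\Psi$ such that $\|\Psi[\sigma-b]\|\ge\kappa$ for all targets $\sigma$.

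**Lemma 4.** *If $\mathcal F$ is $(\theta,\kappa)$-separated, then $\mathrm{mc}^*_{\mathcal F}(\theta)\le4\kappa^{-3/2}$.*

*Proof.* Fix a $\theta$-shift $b$. A hyperplane that separates the targets from $b$ alone need not give a representation. We therefore separate them from the whole segment between $0$ and $b$.

Let $m=\lceil1/\kappa\rceil$. For $j=0,\dots,m$, let $\Psi_j$ be an embedding for the shift $(j/m)b$. Put $\Psi=(\Psi_0,\dots,\Psi_m)$, so that $\|\Psi(x)\|\le\sqrt{m+1}\le\sqrt{3/\kappa}$. Every $s\in[0,1]$ lies within $\kappa/2$ of some $j/m$, and $\|\Psi_j[b]\|\le1$. Hence
$$\|\Psi[\sigma]-s\Psi[b]\|\ge\kappa/2\qquad\text{for all targets }\sigma\text{ and all }s\in[0,1].$$

Fix $f$. The vectors $\Psi[f\cdot D]$ form the convex hull of the points $f(x)\Psi(x)$. This hull has distance at least $\kappa/2$ from the segment between $0$ and $\Psi[b]$. So there is a unit vector $w_f$ such that, for all $x$,
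$$f(x)\langle w_f,\Psi(x)\rangle\ \ge\ c_f:=\kappa/2+\max\{0,\langle w_f,\Psi[b]\rangle\}.$$
Set $N[f,x]=\langle w_f,\Psi(x)\rangle/c_f$. This is a representation with $\langle N_f,b\rangle\le1$ for all $f$. Moreover, $\gamma_2(N)\le(2/\kappa)\sqrt{3/\kappa}\le4\kappa^{-3/2}$. Lemma 2 completes the proof. □

### 4.3 Proof of the Main Result

Part (a) of Theorem 4 follows from Lemmas 4 and 5. Part (b) is Lemma 6, and part (c) follows from Lemmas 4 and 7.

**Lemma 5.** *If there is a $(q,\tau,\theta+\tau)$-learner, then $\mathcal F$ is $\big(\theta,\ \tau/(2\sqrt{q+1})\big)$-separated.*

*Proof.* Fix a $\theta$-shift $b$. Run the learner with coins $\omega$, and answer each query $h$ by $\langle h,b\rangle$. Let $h_1^\omega,\dots,h_q^\omega$ be the queries (padded with zero functions), and let $h_{q+1}^\omega$ be the hypothesis. Let $\Psi(x)$ be the function
$$\omega\mapsto(q+1)^{-1/2}\big(h_1^\omega(x),\dots,h_{q+1}^\omega(x)\big),$$
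viewed as an element of $L_2(\omega;\mathbb R^{q+1})$. This defines an embedding.

Given a target $\sigma$, consider the oracle that returns $\langle h,b\rangle$ whenever this is legal, and the true value otherwise. Let $\omega$ be coins for which the learner succeeds against this oracle. Either $|\langle h_i^\omega,\sigma-b\rangle|>\tau$ for some $i\le q$, or the two runs coincide. In the latter case, $\langle h_{q+1}^\omega,\sigma-b\rangle\ge(\theta+\tau)-\theta=\tau$. Such coins have probability at least $2/3$, so
$$\|\Psi[\sigma-b]\|^2\ge\frac23\cdot\frac{\tau^2}{q+1}.\qquad\square$$

**Lemma 6.** *Part (b) of Theorem 4 holds.*

*Proof.* Let $\tau=\delta/(24\Gamma)$, and let $\sigma=f\cdot D$ be the target. The learner maintains a distribution $p$ on $X\times\{\pm1\}$, which is initially uniform. Let $b$ denote its signed part.

To *test* a function $h$ means to query it and compare the answer with $\langle h,b\rangle$. The test *fails* if the two numbers differ by at least $2\tau$. After a failed test, the learner knows a sign such that $\varphi=\pm h$ satisfies $\langle\varphi,\sigma-b\rangle\ge\tau$. It multiplies $p(x,y)$ by $e^{\tau y\varphi(x)}$, normalizes, and starts a new stage.

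Let $p_*$ be the distribution of $(x,f(x))$ under $D$. By Hoeffding's lemma, an update decreases $\mathrm{KL}(p_*\|p)$ by
$$\tau\langle\varphi,\sigma\rangle-\ln\mathbb E_p\big[e^{\tau y\varphi(x)}\big]\ \ge\ \tau\langle\varphi,\sigma-b\rangle-\tau^2/2\ \ge\ \tau^2/2 .$$
So there are at most $2\ell/\tau^2$ updates. Within a stage, we distinguish two cases.

**Case 1:** $\|b\|_1\ge\theta-\delta/2$.

The learner tests $h=\operatorname{sign}(b)$, where $\operatorname{sign}(0)=1$. If the test does not fail, then $\langle h,\sigma\rangle\ge\|b\|_1-3\tau\ge\theta-\delta$, and the learner outputs $h$.

**Case 2:** $\|b\|_1<\theta-\delta/2$.

Apply Lemma 2(iii) to the shift $\theta b/(\theta-\delta/2)$. This gives a matrix $N\in\mathcal R_\Gamma$ that depends only on $b$ and satisfies $\langle N_f,b\rangle\le1-\delta/2$. Since $N$ is a representation, $\langle N_f,\sigma\rangle\ge1$. Hence $\langle N_f,\sigma-b\rangle\ge\delta/2$.

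Sample from the convex combination in (F3). By Hoeffding's inequality and a union bound over the entries, there are $k=O(\Gamma^2\delta^{-2}\ell)$ pairs of sign vectors such that $(2\Gamma/k)\sum_iu_iv_i^\top$ approximates every entry of $N$ up to $\delta/8$. As $\|\sigma-b\|_1\le2$, we obtain
$$\frac{2\Gamma}{k}\sum_{i=1}^ku_i(f)\langle v_i,\sigma-b\rangle\ge\frac\delta4 .$$
Thus $|\langle v_i,\sigma-b\rangle|\ge\delta/(8\Gamma)=3\tau$ for some $i$. The learner tests $v_1,\dots,v_k$, and one of these tests fails.

In total, $O(k\ell/\tau^2)=O(\Gamma^4\delta^{-4}\ell^2)$ queries are asked. □

We now turn to Massart learners. The difficulty is that they can inspect the marginal distribution, which correlation queries do not reveal. However, multiplying $\sigma$ by a row of a representation removes its signs, and the small norm of the representation keeps $\sigma$ and $b$ hard to distinguish. We use this to pad the target with noise until its marginal looks like a multiple of the known function $|b|$.

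**Lemma 7.** *Under the assumptions of Theorem 4(c), $\mathcal F$ is $\big(1-\varepsilon,\ \tau/(20B\sqrt{q+2})\big)$-separated.*

*Proof.* Fix a representation $T[f,x]=\langle w_f,\psi(x)\rangle$ with $\|w_f\|\le B$ and $\|\psi(x)\|\le1$. Then $1\le f(x)T[f,x]\le B$. Let $b$ be a $(1-\varepsilon)$-shift. If $b=0$, the embedding $\psi$ works, because $B\|\psi[\sigma]\|\ge\langle T_f,\sigma\rangle\ge1$ for every target $\sigma=f\cdot D$.

Assume now that $b\ne0$. Put $g=\operatorname{sign}(b)$, $c=\varepsilon/(2B)$ and $Z_0=3B\|b\|_1$. Let $P_0$ be the distribution with marginal $3B|b|/Z_0$ and signed part $b/Z_0$. It does not depend on the target.

For a target $\sigma=f\cdot D$, put $\Delta=\sigma-b$ and define
$$\begin{aligned}
\sigma'&:=b+(1-cgT_f)\Delta&&=(1-cgT_f)\,\sigma+cT_f|b|,\\
D'&:=3B|b|+2T_f\Delta&&=2|T_f|\,|\sigma|+(3B-2gT_f)\,|b|.
\end{aligned}$$
Since $|cgT_f|\le\varepsilon/2$, the right-hand expressions give the pointwise bounds
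$$(1-\tfrac\varepsilon2)|\sigma|+c|b|\ \le\ f\sigma'\ \le\ \tfrac32|\sigma|+\tfrac12|b|, \tag{2}$$
$$2|\sigma|+B|b|\ \le\ D'\ \le\ 2B|\sigma|+5B|b| . \tag{3}$$
Let $Z=\|D'\|_1$. By (3), $2\le Z\le7B$.

**Claim 1:** *There is an $\varepsilon/(10B^2)$-Massart distribution $P$ with marginal $D'/Z$ and signed part $\sigma'/Z$.*

By (2) and (3), $|\sigma'|\le D'$. So $P(x,y)=(D'(x)+y\sigma'(x))/(2Z)$ is a distribution. The same bounds give
$$f\sigma'\ge\min\Big\{\frac1{4B},\frac c{5B}\Big\}D'=\frac{\varepsilon}{10B^2}D'.$$

Every statistical query has the form $\Phi(x,y)=\varphi_0(x)+y\varphi_1(x)$ with $|\varphi_0|+|\varphi_1|\le1$. We associate with it the map
$$\Psi_\Phi(x):=\Big(\varphi_1(x),\ \big(2\varphi_0(x)-cg(x)\varphi_1(x)\big)\psi(x)\Big).$$
This map does not depend on the target, and $\|\Psi_\Phi(x)\|\le2$. Let $\mathbf 1$ denote the constant query.

**Claim 2:** *For every statistical query $\Phi$,*
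$$|Z\,P(\Phi)-Z_0P_0(\Phi)|\le2B\,\|\Psi_\Phi[\Delta]\|, \tag{4}$$
$$|P(\Phi)-P_0(\Phi)|\le B\,\big(\|\Psi_\Phi[\Delta]\|+\|\Psi_{\mathbf 1}[\Delta]\|\big). \tag{5}$$

By the definitions of $\sigma'$ and $D'$,
$$Z\,P(\Phi)-Z_0P_0(\Phi)=\big\langle\varphi_1+(2\varphi_0-cg\varphi_1)T_f,\ \Delta\big\rangle=\big\langle(1,w_f),\ \Psi_\Phi[\Delta]\big\rangle .$$
This proves (4). For $\Phi=\mathbf 1$, inequality (4) bounds $|Z-Z_0|$. Now (5) follows from $Z\ge2$ and
$$Z\,|P(\Phi)-P_0(\Phi)|\le|Z\,P(\Phi)-Z_0P_0(\Phi)|+|Z-Z_0|.$$

Run the Massart learner with coins $\omega$, and answer each query $\Phi$ by $P_0(\Phi)$. Let $\Phi_1,\dots,\Phi_q$ be its queries and $h$ its hypothesis. Put $\Phi_0=\mathbf 1$ and $\Phi_{q+1}(x,y)=yh(x)$. None of these functions depends on the target.

**Claim 3:** *For every target, $\max_{0\le i\le q+1}\|\Psi_{\Phi_i}[\Delta]\|\ge\tau/(8B)$ with probability at least $2/3$.*

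Consider the oracle for $P$ that returns $P_0(\Phi)$ whenever this is legal, and the true value otherwise. By Claim 1, the learner succeeds against it with probability at least $2/3$. Fix coins for which it does.

If some answer $P_0(\Phi_i)$ is not legal for $P$, then (5) shows that the maximum is at least $\tau/(2B)$. Otherwise the two runs coincide, and (2) gives
$$\langle h,\sigma'\rangle\ \ge\ \|\sigma'\|_1-Z\cdot\frac{\varepsilon}{28B}\ \ge\ 1-\frac{3\varepsilon}4 .$$
On the other hand, $\langle h,b\rangle\le1-\varepsilon$. So the left-hand side of (4) is at least $\varepsilon/4$ for $\Phi_{q+1}$. The maximum is then at least $\varepsilon/(8B)\ge\tau/(8B)$, which proves the claim.

Finally, let $\Psi(x)$ be the square-integrable function
$$\omega\mapsto\frac1{2\sqrt{q+2}}\big(\Psi_{\Phi_0}(x),\dots,\Psi_{\Phi_{q+1}}(x)\big).$$
This is an embedding. By Claim 3, every target satisfies
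$$\|\Psi[\Delta]\|\ \ge\ \sqrt{\frac23}\cdot\frac{\tau}{16B\sqrt{q+2}}\ \ge\ \frac{\tau}{20B\sqrt{q+2}} .\qquad\square$$

*Proof of Theorem 3.* A learner remains correct when the tolerance of its oracle is decreased. We may therefore assume that $\tau\le\varepsilon/2$.

Statement 1 implies statement 2 by Theorem 4(a), applied to a learner that achieves correlation $1-\varepsilon/2$. Statement 2 implies statement 1, with deterministic learners, by Theorem 4(b). Together with Lemma 1, this shows that statement 2 implies statement 3. Statement 3 implies statement 2 by Theorem 1 and Theorem 4(c). Lemma 3, applied to $\mathcal F_n$ and to $\mathcal F_n^\top$, gives the equivalence with statement 4. □

The proof yields two further facts. Randomization does not help strong learners by more than a polynomial. Moreover, if a weakly learnable class is Massart-learnable, then it is so with bounds that do not depend on $\beta$ at all.

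## 5 Applications

### 5.1 The Price of Boosting

Uniform polynomial approximation of the sign function turns margin complexity $B$ into a strong learner with $\exp(\tilde O(B))$ queries. For inverse-polynomial error, the correct exponent is $\sqrt B$.

The upper bound below uses one-sided Chebyshev approximation as in [16, 18]. The lower bound places a thin slab, a type of target familiar from [6], in a pattern matrix [21].

**Theorem 5.**

1. *If $\mathrm{mc}_{\mathcal F}\le B$, then $\mathrm{mc}^*_{\mathcal F}(1-\varepsilon)\le\exp\big(O(\sqrt B\log(2B/\varepsilon))\big)$ for all $0<\varepsilon<1$.*
2. *For every sufficiently large $B$, there is a class with $\mathrm{mc}_{\mathcal F}\le B$ and $\ell=O(\sqrt B)$ such that $\mathrm{mc}^*_{\mathcal F}(1-\varepsilon)\ge\exp(\Omega(\sqrt B))$ for all $\varepsilon\le B^{-1/4}/3$.*

*Proof.* 1. Let $T\in\mathcal R_B$, and let $b$ be a $(1-\varepsilon)$-shift. After multiplying column $x$ of $A$ and of $T$ by the sign of $b(x)$, we may assume that $b\ge0$.

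Let $C_k$ be the $k$-th Chebyshev polynomial. Since $C_k(1+1/B)\ge\frac12(1+B^{-1/2})^k$, some $k=O(\sqrt B\log(2B/\varepsilon))$ satisfies $C_k(1+1/B)^2\ge B/\varepsilon$. Obtain $N$ by applying the polynomial
$$t\mapsto1+(t-1)\,\frac{C_k(1-t/B)^2}{C_k(1+1/B)^2}$$
to every entry of $T$. This polynomial maps $[1,B]$ into $[1,1+\varepsilon]$, and it is at most $-1$ for $t\le-1$. So $N$ is a representation with $\langle N_f,b\rangle\le(1+\varepsilon)(1-\varepsilon)\le1$.

We have $\gamma_2(J-T/B)\le2$. By (F1) and the recurrence $C_{j+1}(y)=2yC_j(y)-C_{j-1}(y)$, the entrywise image of $J-T/B$ under $C_k$ has factorization norm at most $5^k$. Hence $\gamma_2(N)\le1+(B+1)25^k$, and Lemma 2 applies.

2\. Let $r$ be the largest even integer with $r^2+1\le B$. The domain is $(\{\pm1\}^2)^r$. Concepts are indexed by sequences $(a_i,s_i)_{i\le r}$ with $a_i\in\{1,2\}$ and $s_i\in\{\pm1\}$. Define the integer matrix
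$$U[f,x]=\tfrac12\sum_{i=1}^rs_i\,x_{i,a_i},$$
and let $f(x)=-1$ exactly if $U[f,x]=0$. The $(4\times4)$-matrix $G[(a,s),(x_1,x_2)]=sx_a$ has $\gamma_2(G)\le\sqrt2$. Therefore $2\,U\circ U-J$ is a representation of factorization norm at most $r^2+1$.

For integers $u$, put
$$\chi(u)=-\frac4\pi\int_{\pi/2}^{\pi}\cos(\omega u)\,d\omega .$$
Then $\chi(0)=-2$, and $\chi(u)=4\sin(\pi u/2)/(\pi u)>-1$ for $u\ne0$. Let $S[f,x]=\chi(U[f,x])$. The entry $1+S[f,x]$ has the sign $f(x)$, and it equals $-1$ where $U[f,x]=0$.

The matrix with entries $e^{i\omega U[f,x]}$ is the $r$-th tensor power of $\cos(\omega/2)J+i\sin(\omega/2)G$. All row and column sums of $G$ vanish, and $\|G\|=2\sqrt2$. For $\omega\in[\pi/2,\pi]$, each factor therefore has spectral norm
$$\max\{4\cos(\omega/2),\,2\sqrt2\sin(\omega/2)\}\le2\sqrt2 .$$
It follows that $\|S\|\le4^r\cdot2^{1-r/2}$.

Let $N$ be a representation whose barycenter under the uniform distribution is bounded by $1/(1-\varepsilon)\le1+2\varepsilon$. Write $\operatorname{avg}$ for the average entry. The fraction of zeros in $U$ is $p_0=\binom r{r/2}2^{-r}\ge1/\sqrt{2r}$. We obtain
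$$1+2\varepsilon+\operatorname{avg}(N\circ S)\ \ge\ \operatorname{avg}\big(N\circ(J+S)\big)\ \ge\ \operatorname{avg}|J+S|\ =\ 1+\operatorname{avg}S+2p_0 .$$
By (F2), $(\gamma_2(N)+1)\,2^{1-r/2}\ge2p_0-2\varepsilon\ge p_0$. Thus $\gamma_2(N)\ge2^{r/2-1}/\sqrt{2r}-1$. □

Through Theorem 4 and Lemma 1, both bounds carry over to queries, with and without noise.

**Corollary 1.** *Consider classes with margin complexity at most $B$ and $\ell\le\mathrm{poly}(B)$. Let $\varepsilon=\beta=B^{-C}$ for a constant $C\ge3$. In the worst case over these classes, the least achievable value of $q/\tau^2$ is $\exp(\tilde\Theta(\sqrt B))$. This holds for $(q,\tau,1-\varepsilon)$-learners and also for $(q,\tau,\beta,\varepsilon)$-Massart learners.*

### 5.2 Agnostic Learners and Conjunctions

An agnostic learner is, in particular, a Massart learner. By Theorem 3, every weakly learnable class that has a polynomial distribution-free agnostic SQ learner is strongly learnable.

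The quantitative form is useful too. Diakonikolas, Kane and Ren [7] learn conjunctions over $n$ variables agnostically, under every distribution and up to excess error $\varepsilon$, with $q,1/\tau\le2^{n^{1/3}\operatorname{polylog}(n/\varepsilon)}$. Conjunctions have margin complexity $O(n)$, since they are represented by one minus twice the number of violated literals. Parts (c) and (b) of Theorem 4 now give the following result.

**Corollary 2.** *Conjunctions over $n$ variables have $(q,\tau,1-\varepsilon)$-learners with $q,1/\tau\le2^{n^{1/3}\operatorname{polylog}(n/\varepsilon)}$.*

Uniform approximation only gives $2^{\tilde O(\sqrt n)}$, and agnostic learning from correlation queries requires $2^{\Omega(\sqrt n)}$ [14].

### 5.3 Strong Learnability without Approximation

By (1), a class is strongly learnable if its sign matrix has good entrywise approximations of polynomial norm. Singletons, whose evolvability was proved in [9], are an example. The last result shows that strong learnability reaches beyond such classes.

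**Theorem 6.** *For all large $n$, there is a class with $|\mathcal F|=|X|=2^n$ such that $\mathrm{mc}^*_{\mathcal F}(1-\varepsilon)=O(n^4/\sqrt\varepsilon)$ for all $0<\varepsilon<1$, whereas $\gamma_2^{1+n^{-5}}(A)\ge2^{n/5}$.*

*Proof.* Let $r=\Theta(n^3)$ be odd, with a constant to be fixed below. Put $K=r^2$ and $M=2^n$. Choose vectors $u_f,v_x\in\{\pm1\}^r$ independently and uniformly. Let $T[f,x]=\langle u_f,v_x\rangle$ and $A=\operatorname{sign}(T)$. Since $r$ is odd, $T$ is a representation.

Call a vector $a$ *flat* if $\|a\|_1=1$ and $\|a\|_\infty\le1/K$. We claim that there is an absolute constant $C$ such that, with probability at least $0.9$, the following holds:

- All entries of $T$ have absolute value at most $L:=C\sqrt{rn}$.
- Every flat $a\in\mathbb R^{\mathcal F}$ satisfies
$$\Big\|\sum_fa(f)u_f\Big\|\le C\sqrt n,\qquad\Big\|\sum_f|a(f)|u_fu_f^\top-I\Big\|_{\mathrm{Frob}}\le Cn , \tag{6}$$
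and the same is true for flat vectors on $X$ and the $v_x$.

The first item follows from Hoeffding's inequality. For (6), convexity allows us to assume that $a$ has $K$ entries $\pm1/K$. There are at most $2^{(n+1)K}$ such vectors. For a unit vector $w$, Hoeffding's inequality gives
$$\Pr\Big[\sum_fa(f)\langle w,u_f\rangle\ge t\Big]\le e^{-Kt^2/2}.$$
For a matrix $W$ with zero diagonal and Frobenius norm $1$, the Hanson–Wright inequality [20] gives
$$\Pr\Big[\sum_f|a(f)|\,u_f^\top Wu_f\ge t\Big]\le2e^{-\Omega(K\min\{t,t^2\})}.$$
The matrix in (6) has zero diagonal, and both unit spheres have $\frac12$-nets of size at most $5^K$. A union bound proves the claim.

*The upper bound.* We verify Lemma 2(ii) for a distribution $\mu$ and a $(1-\varepsilon)$-shift $b$. Call a row *heavy* if $\mu(f)>\varepsilon/(LK)$, and a column *heavy* if $|b(x)|>\varepsilon/(LK)$. On heavy rows and columns, let $N$ agree with $A$. These entries contribute at most $1-\varepsilon$ to $\mu^\top Nb$, and at most $2\sqrt{LK/\varepsilon}$ to $\gamma_2(N)$.

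It remains to define $N$ on the block of light rows and light columns. If the light part of $\mu$ or of $b$ has $\ell_1$-norm below $\varepsilon/L$, we use $T$ on this block. Its contribution is then at most $\varepsilon$.

Otherwise, the normalized light parts $\bar\mu$ and $\bar b$ are flat. We use
$$N[f,x]=2T[f,x]-\operatorname{sign}(b(x))\,T[f,x]^2/L ,$$
which satisfies $f(x)N[f,x]\ge|T[f,x]|\ge1$. By (6), $\bar\mu^\top T\bar b\le C^2n$. The number $\bar\mu^\top(T\circ T)|\bar b|$ is the trace inner product of the two second-moment matrices. Both have unit diagonal, so by (6) this number is at least $r-C^2n^2$. Therefore
$$\bar\mu^\top N\bar b\le2C^2n-\frac{r-C^2n^2}{C\sqrt{rn}}\le0 ,$$
provided that $r/n^3$ is a sufficiently large constant.

In both cases $\mu^\top Nb\le1$, and
$$\gamma_2(N)\le2\sqrt{LK/\varepsilon}+2r+r^2/L=O(n^4/\sqrt\varepsilon).$$

*The lower bound.* Let $H[f,x]=e^{i\pi T[f,x]/4}$. For distinct $u,u'\in\{\pm1\}^r$ and uniform $v$, we have $\mathbb E\,e^{i\pi\langle u-u',v\rangle/4}=0$. Hence
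$$\mathbb E\operatorname{tr}\big((HH^*)^2\big)\le2M^3+M^42^{-r}\le3M^3 .$$
With probability at least $0.9$, the imaginary part $S$ of $H$ thus satisfies $\|S\|\le3M^{3/4}$.

The entries of $A\circ S$ are the numbers $\sin(\pi|T[f,x]|/4)$, and they are pairwise independent. Let $p_t=\Pr[T[f,x]=t]$, which decreases over odd $t>0$. The entries have the common mean
$$m=\sqrt2\sum_{j\ge0}(p_{8j+1}+p_{8j+3}-p_{8j+5}-p_{8j+7})\ \ge\ \sqrt2\,(p_1-p_3)=\frac{4\sqrt2\,p_1}{r+3}=\Omega(n^{-4.5}).$$
By Chebyshev's inequality, $\operatorname{avg}(A\circ S)\ge m/2$ with probability at least $0.9$.

Fix vectors for which all three events occur. If $N$ approximates every entry of $A$ up to $n^{-5}$, then $\operatorname{avg}(N\circ S)\ge m/4$ for large $n$. By (F2), $\gamma_2(N)\ge mM^{1/4}/12\ge2^{n/5}$. □

Several questions remain open. Theorem 5 does not determine the exponent for constant $\varepsilon$. For conjunctions, the lower bound $n^{\Omega(\log(1/\varepsilon))}$ from [10] is still far from Corollary 2. Finally, our learner maintains a distribution on the whole domain, and we do not know whether the passage from Massart learners to correlation queries can preserve polynomial running time.
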